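# A Logarithmic Barrier for Low-Degree Krasovskii Functionals of Scalar Systems with Time-Varying Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the gain margin a Krasovskii functional can certify for a scalar system whose distributed delay has an unknown measurable length in $[h,4h]$. An explicit kernel of unit $\mathbb L^2$ norm is constructed for which a state feedback gain independent of $h$ is stabilizing. The matrix inequalities of Feng, Nguang and Perruquetti require a gain of order at least $\sqrt h$ for this plant, whatever basis functions are used. A quadratic functional exists with a gain of order $\log h$. For large $h$, no smaller order can be certified by any time-invariant functional which decreases along all solutions and is polynomial in the state, even if its degree is as large as $h^{1/12}$. The logarithmic loss is the worst possible among kernels supported on $[h,4h]$ with $\mathbb L^2$ norm at most one, when stability is assumed up to unit gain ratio. Stability of the example follows from the Carleson–Hunt theorem, and the obstruction comes from a result on polynomials on the discrete cube.

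## 1. Introduction

Stability conditions for delay systems are commonly obtained by constructing a Krasovskii functional (KF) and estimating its derivative with integral inequalities. Conservatism is then reduced by adding basis functions, sharpening the inequalities or enlarging the class of functionals. For one constant pointwise delay, this program leads to asymptotically necessary conditions (Bajodek *et al.*, 2022).

Feng *et al.* (2019) developed the method for distributed delays with arbitrary $\mathbb L^2$ kernels and a bounded measurable length $r(t)$; see also Chapter 7 of Feng *et al.* (2022). Their main tool is an integral inequality whose matrix does not depend on $r(t)$. It is natural to ask how much could be gained by replacing this inequality, and then the quadratic functional itself, by the best possible choice.

The closest negative results known to us concern switched systems in finite dimensions. There is no uniform bound on the degree of a common polynomial Lyapunov function (Mason *et al.*, 2006), and similar conclusions hold in discrete time and for other classes of functions (Ahmadi & Jungers, 2015; Mason *et al.*, 2022). The examples in these papers approach the boundary of stability. They do not show that a large degree is needed for a system with a large gain margin.

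In this paper, the worst-case loss is determined up to constant factors for a scalar subclass of the systems of Feng *et al.* (2019), with kernels supported on the delay range $[h,4h]$. The contributions are the following.

- If the kernel has norm at most one and the system is stable for all gain ratios in $[0,1]$, then a quadratic KF exists for all ratios up to $c/\log h$ (Theorem 1).
- For an explicit family of kernels of unit norm and all large $h$, no KF of degree at most $h^{1/12}$ exists once the ratio exceeds $C/\log h$ (Theorem 2). This is the main result.
- One member of this family is stable up to a ratio independent of $h$ (Theorem 3). The conditions of Feng *et al.* (2019) cannot reach the ratio $\sqrt{3/h}$ for it (Proposition 1).

In particular, a system can tolerate an amplification of its delayed term by a factor of order $\log h$ and still have no KF of degree at most $h^{1/12}$.

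The logarithm has its origin in the Rademacher–Menshov theory of orthogonal series (Kashin & Saakyan, 1989). Our Lemma 3 adapts Menshov's Hilbert-matrix example. It is close to the construction by Narayanan (2018) of pairwise independent walks with $h$ steps and excursions of order $\sqrt h\log h$. That paper also explains why exact matching of moments stops before degree four: four-wise independent walks have expected maximal excursion $O(\sqrt h)$. To reach high degrees, we combine time invariance with an extremal choice of restrictions of a polynomial. The use of symmetrization and a Markov inequality follows Minsky & Papert (1969) and Nisan & Szegedy (1994).

Section 2 formulates the problem and Section 3 contains the main results. Section 4 applies them to a synthesis example. The lemmas and the proof of Theorem 2 are in the appendices.

**Notation**

The history of a signal is $\mathbf x_t(\theta)=x(t+\theta)$, $\theta\in[-4h,0]$. The spaces of continuous and continuously differentiable real histories are $\mathcal C$ and $\mathcal C^1$. The $\mathbb L^2$ and supremum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Logarithms are natural, $\mathrm i=\sqrt{-1}$, and $\mathbb E$ denotes expectation. The constants $c_1,c_2,C_0,C_1,h_0$ are positive and absolute.

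## 2. Problem formulation

Let $h\ge16$ be an integer, $g\in\mathbb L^2([h,4h];\mathbb R)$ and $b\ge0$. Consider the plant

$$
\dot x(t)=u(t)+b\,\ell_{r(t)}(\mathbf x_t),\qquad \ell_\rho(\phi):=\int_h^\rho g(\tau)\phi(-\tau)\,\mathsf d\tau, \tag{1}
$$

where a *delay* $r(\cdot)$ is any measurable function with values in $[h,4h]$. This is the system of Feng *et al.* (2019) with $A_1=0$, $B_1=1$, $r_1=h$, $r_2=4h$, no input delay, and $\widetilde A_2(\tau)=bg(-\tau)$ extended by zero. The feedback $u=-Kx$, with $K\ge1$ throughout, gives

$$
\dot x(t)=-Kx(t)+b\,\ell_{r(t)}(\mathbf x_t)\quad\text{for almost all }t. \tag{2}
$$

We call $b/K$ the *gain ratio*. System (2) is called *robustly stable* if it is exponentially stable in $\mathcal C$, with constants independent of the delay.

**Definition 1.** A map $\mathsf v:\mathcal C^1\to\mathbb R$ is a *KF* for (2) if the following holds. Whenever $s<t$ and a continuously differentiable function $x$ on $[s-4h,t]$ satisfies (2) on $[s,t]$ for some delay, we have
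$$\mathsf v(\mathbf x_t)\le\mathsf v(\mathbf x_s),$$
with strict inequality if $x$ is not identically zero on $[s,t]$. The KF has *degree at most $m$* if its restriction to each finite-dimensional subspace is a polynomial of degree at most $m$.

**Remark 1.** The degree refers to the dependence on the state. Every quadratic functional has degree two, regardless of its kernels, the number of its basis functions, or the presence of terms in $\dot x$. Neither positivity nor continuity is required, which strengthens our lower bound. The functionals constructed in Theorem 1 have both properties.

### 2.1. A family of kernels

Let $\sigma:[0,h)\to\{-1,1\}$ be piecewise constant, with consecutive jumps at least $8$ apart. Define

$$
g(h+\tau)=\frac{\sigma(\tau)}{\sqrt{3h}},\qquad g(2h+\tau)=g(3h+\tau)=-\frac{\sigma(\tau)}{\sqrt{3h}},\qquad 0\le\tau<h. \tag{3}
$$

Then $\|g\|_2=1$. Our example is the square-wave chirp

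$$
\sigma(\tau)=(-1)^{\lfloor \tau^2/(16h)\rfloor}. \tag{4}
$$

It is admissible because $\tau^2/(16h)$ has slope at most $1/8$ on $[0,h]$.

## 3. Main results

We begin with what quadratic functionals can achieve for an arbitrary kernel on $[h,4h]$.

**Theorem 1.** *There exists $c_1>0$ with the following property. Let $g\in\mathbb L^2([h,4h];\mathbb R)$, $K\ge1$ and $\beta>0$. Suppose that (2) with the constant delay $r\equiv4h$ is asymptotically stable for every $b\in[0,\beta K]$. Then, whenever*

$$
0\le\frac bK\le\frac{c_1}{\beta^{-1}\log h+\|g\|_2}, \tag{5}
$$

*there is a bounded quadratic form $\mathsf v$ on $\mathcal C$ such that*

$$
\mathsf v(\phi)\ge\frac{\phi(0)^2}{8K},\qquad \mathsf v(\mathbf x_t)-\mathsf v(\mathbf x_s)\le-\frac14\int_s^t x(\tau)^2\,\mathsf d\tau \tag{6}
$$

*for all $\phi\in\mathcal C$ and all solutions of (2) on $[s,t]$, for every delay.*

*Proof.* Put $G(s)=\int_h^{4h}g(\tau)e^{-s\tau}\mathsf d\tau$ and $H(s)=\beta G(s)/(1+s/K)$. We first bound $\gamma(0)$, where
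$$\gamma(\zeta):=\sup_{\omega\in\mathbb R}|H(\zeta+\mathrm i\omega)|.$$

If $\operatorname{Re}s>0$ and $H(s)\in[1,\infty)$, then $s$ is an unstable characteristic root for $b=\beta K/H(s)$. This is excluded, so $\psi=\sqrt{1-H}$ maps the right half-plane holomorphically into itself. The Schwarz–Pick lemma gives $|\psi'(s)|\le|\psi(s)|/\operatorname{Re}s$. Integration of $\psi'/\psi$ along horizontal segments from real part $1/h$ to $20/h$ yields

$$\gamma(1/h)\le1+400\big(1+\gamma(20/h)\big).$$

The function $e^{hs}H(s)$ is bounded and holomorphic for $\operatorname{Re}s\ge0$. By the maximum principle, $\gamma(20/h)\le e^{-20}\gamma(0)$.

Likewise, $e^{4hs}G(s)/(2-s/K)$ is bounded and holomorphic for $\operatorname{Re}s\le1/h$. The ratio $|2-s/K|/|1+s/K|$ lies in $[1/2,2]$ when $0\le\operatorname{Re}s\le1$. Hence $\gamma(0)\le4e^4\gamma(1/h)$. The three estimates give $\gamma(0)\le1604e^4+1600e^{-16}\gamma(0)$, so

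$$
|G(\mathrm i\omega)|\le10^5\beta^{-1}|1+\mathrm i\omega/K|. \tag{7}
$$

Apply Lemma 4 of Appendix B to $g(\tau)\phi(-\tau)$ on $[h,4h]$, with $n=h$. In the notation of that lemma, for every $\rho\in[h,4h]$,

$$
\ell_\rho(\phi)^2\le Q(\phi):=2L_h\sum_{|l|\le h}\varpi_l\left|\int_h^{4h}g(\tau)e^{-\mathrm i\omega_l\tau}\phi(-\tau)\mathsf d\tau\right|^2+2\int_h^{4h}g(\tau)^2\phi(-\tau)^2\mathsf d\tau. \tag{8}
$$

Here $|\omega_l|\le2\pi/3<3$. Since $K\ge1$, (7) implies
$$|G(\mathrm i\omega+\mathrm i\omega_l)|\le4\cdot10^5\beta^{-1}|1+\mathrm i\omega/K|.$$
By Plancherel's theorem, every $x$ with $x,\dot x\in\mathbb L^2(\mathbb R)$ satisfies

$$
\int_{\mathbb R}Q(\mathbf x_t)\mathsf dt\le\Gamma^2\|x+\dot x/K\|_2^2,\qquad \Gamma^2:=2(4\cdot10^5L_h/\beta)^2+2\|g\|_2^2. \tag{9}
$$

Write $k=b/K$. Since $L_h\le2+\log h$, we can choose $c_1$ so that (5) implies $k\Gamma\le1/2$.

We now use the available storage construction of Willems (1972). Given $\phi\in\mathcal C$ and $y\in\mathbb L^2(0,\infty)$, continue $\phi$ by solving $\dot x=-Kx+Ky$, and set

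$$J(\phi,y)=\int_0^\infty\Big(k^2Q(\mathbf x_t)+\tfrac14x(t)^2-y(t)^2\Big)\mathsf dt.$$

This is a bounded quadratic form, and (9) gives $J(0,y)\le-\frac12\|y\|_2^2$. Its maximum over $y$ is therefore attained at a bounded linear function of $\phi$. Thus $\mathsf v(\phi):=\max_yJ(\phi,y)$ is a bounded quadratic form, and $\mathsf v(\phi)\ge J(\phi,0)\ge\phi(0)^2/(8K)$.

Concatenation of inputs shows that

$$\mathsf v(\mathbf x_s)\ge\mathsf v(\mathbf x_t)+\int_s^t\Big(k^2Q(\mathbf x_\tau)+\tfrac14x(\tau)^2-y(\tau)^2\Big)\mathsf d\tau.$$

Along (2) we have $y(t)=k\ell_{r(t)}(\mathbf x_t)$, so (8) gives (6). ■

The next theorem limits all functionals whose degree is at most a fixed small power of $h$.

**Theorem 2.** *There exist $C_1$ and $h_0$ such that the following holds for all $h\ge h_0$, all $K\ge1$ and every kernel of the form (3). If*

$$\frac bK\ge\frac{C_1}{\log h},$$

*then (2) has no KF of degree at most $h^{1/12}$.*

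*Proof.* See Appendix C. ■

For the chirp, this obstruction appears far inside the region of stability.

**Theorem 3.** *There exists $c_2\in(0,1)$ such that, for the kernel (3)–(4) and $K\ge1$, system (2) is robustly stable whenever $0\le b/K\le c_2$. If $b/K\ge1/2$, it fails to be asymptotically stable for some constant delay.*

*Proof.* Let $c_2=1/(32C_0)$, with $C_0$ from (B.2), and suppose that $b/K\le c_2$. Take a solution with $\mathbf x_0=\phi$, and apply Lemma 5 to its restriction to $[-4h,T]$, extended by zero. The filter $K/(s+K)$ has $\mathbb L^2$ gain one, so

$$\|x\|_{\mathbb L^2(0,T)}\le|\phi(0)|+\tfrac12\|\phi\|_2+\tfrac12\|x\|_{\mathbb L^2(0,T)}.$$

This bounds $x$, and then $\dot x$ by (2), in $\mathbb L^2(0,\infty)$. The Sobolev inequality on intervals of length $4h$ gives

$$\sup_{t\ge0}\|\mathbf x_t\|_\infty\le C\|\phi\|_\infty,\qquad\int_0^\infty\|\mathbf x_t\|_\infty^2\mathsf dt\le C^2\|\phi\|_\infty^2,$$

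where $C$ depends only on $h$ and $K$. The class of delays is invariant under time shifts, so $\|\mathbf x_t\|_\infty\le C\|\mathbf x_s\|_\infty$ for $0\le s\le t$. It follows that $t\|\mathbf x_t\|_\infty^2\le C^4\|\phi\|_\infty^2$. The norm is thus halved in a time independent of the delay, which proves robust stability.

For the constant history $\phi\equiv1$, the value $\ell_\rho(\phi)$ increases continuously from $0$ at $\rho=h$ to $4/\sqrt3>2$ at $\rho=h+4\sqrt h$. If $b/K\ge1/2$, some $\rho$ satisfies $b\ell_\rho(\phi)=K$. Then $x\equiv1$ is a solution for $r\equiv\rho$. ■

Together, the theorems determine the worst-case loss.

**Corollary 1.** *Fix $K\ge1$. Consider all kernels on $[h,4h]$ with $\|g\|_2\le1$ for which (2) is robustly stable for every $b\in[0,K]$. Let $\vartheta_m(h)$ be the supremum of the numbers $\vartheta$ such that each of these kernels admits a KF of degree at most $m$ for every $b\in[0,\vartheta K]$. For $h\ge h_0$ and $2\le m\le h^{1/12}$,*

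$$\frac{c_1}{1+\log h}\le\vartheta_m(h)\le\frac{C_1}{c_2\log h}.$$

*Proof.* The lower bound is Theorem 1 with $\beta=1$. For the upper bound, multiply the kernel (3)–(4) by $c_2$ and apply Theorems 2 and 3. ■

### 3.1. A comment on the existing synthesis conditions

**Proposition 1.** *Let $g$ have the form (3). Suppose that conditions (33)–(35) in Theorem 1 of Feng et al. (2019) are feasible for (2), with any admissible basis functions and supply rate. Then $b/K<\sqrt{3/h}$.*

*Proof.* In the proof of that theorem, $r(t)$ enters only through a partition of the delay range into two sets. Two facts about this partition are used. The first is additivity of the integrals, in equations (C.5) and (C.7) of that paper. The second is its Lemma 6. That lemma is obtained by applying its Lemma 5 to the vector $(1_Ex,\,1_{E^c}x)$, where $E$ is one of the two sets. Both facts hold for every measurable $E$.

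The same feasible matrices therefore prove asymptotic stability of

$$\dot x(t)=-Kx(t)+b\int_Eg(\tau)x(t-\tau)\mathsf d\tau$$

for every measurable $E\subseteq[h,4h]$. Choose $E=\{g>0\}$. By (3), its measure is at least $h$, so $\int_Eg\ge\sqrt{h/3}$. If $b/K\ge\sqrt{3/h}$, the characteristic function $s+K-b\int_Eg(\tau)e^{-s\tau}\mathsf d\tau$ is nonpositive at $s=0$ and tends to $+\infty$ along the positive real axis. It then has a nonnegative root, a contradiction. ■

Theorem 2 and Algorithm 1 of that paper produce feasible points of its Theorem 1, so they obey the same bound.

## 4. A synthesis example

Take the plant (1) with $b=1$, the kernel (3)–(4), and $h\ge h_0$. Theorem 3 supplies the hypothesis of Theorem 1 with $\beta=c_2$. Table 1 collects the resulting bounds on a feedback gain $K\ge1$.

| Requirement | Necessary | Sufficient |
|---|---|---|
| Robust stability | $K>2$ | $K\ge1/c_2$ |
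| A KF of degree at most $h^{1/12}$ | $K>(\log h)/C_1$ | $K\ge(1+c_2^{-1}\log h)/c_1$ |
| A quadratic KF | $K>(\log h)/C_1$ | $K\ge(1+c_2^{-1}\log h)/c_1$ |
| The conditions of Feng *et al.* (2019) | $K>\sqrt{h/3}$ | not studied here |

**Table 1:** Feedback gains for stabilization and for its certification

**Remark 2.** The gap persists for dissipativity. Add a disturbance $w$ to the right-hand side of (1), and let $z=x$. For $K\ge1/c_2$ and zero initial data, the proof of Theorem 3 gives $\|z\|_2\le(2/K)\|w\|_2$ for every delay. On the other hand, a storage functional for the supply rate $\gamma^2w^2-z^2$ is a KF, as is seen by setting $w=0$. Hence, when $K\le(\log h)/C_1$, no storage functional of degree at most $h^{1/12}$ certifies any finite $\mathbb L^2$ gain.

## 5. Conclusion

For the chirp plant, better quadratic functionals reduce the certified feedback gain from order at least $\sqrt h$ to order $\log h$. Increasing the degree up to $h^{1/12}$ improves this by at most a constant factor, although a bounded gain is stabilizing. Corollary 1 shows that this logarithmic loss is the worst one in the normalized scalar class considered.

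The lower bound is asymptotic. Its constants and the threshold $h_0$ are very large, and the exponent $1/12$ is not claimed to be optimal. It does not cover nonpolynomial functionals, functionals which depend on the delay signal, or criteria which allow temporary increase. The upper bound uses the fact that the kernel vanishes on $[0,h)$.

## Appendix A. Auxiliary lemmas

**Lemma 1.** *Let $P(\theta)=\sum_\alpha c_\alpha\theta^\alpha$ be a polynomial of degree at most $m$ in $B$ variables, with coefficients in a real normed space. If $\|P\|\le M$ on $[-\theta_0,\theta_0]^B$, then*
$$\|c_\alpha\|\le M(m/\theta_0)^{|\alpha|}/\alpha!.$$

*Proof.* V. Markov's coefficient inequality (see Rivlin, 1990) implies that $|p^{(l)}(0)|\le m^l\max_{[-1,1]}|p|$ for real polynomials of degree at most $m$. Compose $P$ with a linear functional of norm one, rescale, and apply this inequality in each variable. ■

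Let $y$ be uniformly distributed among the vectors in $\{-1,1\}^\nu$ with sum $s$. The expectation $\mathsf k_l^\nu(s)$ of a product of $l$ distinct entries is a normalized Krawtchouk polynomial. It satisfies

$$
\mathsf k_0^\nu=1,\quad \mathsf k_1^\nu(s)=\frac s\nu,\quad\mathsf k_2^\nu(s)=\frac{s^2-\nu}{\nu(\nu-1)},\quad\mathsf k_l^\nu(-s)=(-1)^l\mathsf k_l^\nu(s). \tag{A.1}
$$

We include a proof of the following standard estimate.

**Lemma 2.** *For $1\le l\le\nu$, we have $|\mathsf k_l^\nu(s)|\le(5\eta)^l$, where $\eta=\max\{|s|/\nu,\sqrt{l/\nu}\}$.*

*Proof.* The coefficient of $z^l$ in $\prod_i(1+y_iz)$ is $\binom\nu l\mathsf k_l^\nu(s)$. Since $|1+y_iz|^2\le\exp(2y_i\operatorname{Re}z+|z|^2)$, the product has modulus at most $\exp(|s||z|+\nu|z|^2/2)$. On the circle $|z|=l/(\nu\eta)$ this is at most $e^{3l/2}$. Cauchy's estimate and $\binom\nu l\ge(\nu/l)^l$ give the claim. ■

**Lemma 3.** *Let $B\ge2$ and $\nu_1,\dots,\nu_B\ge\nu\ge2$ be integers, and let $d\in\mathbb R^B$. There is a random vector $s$, with the same law as $-s$, such that $\mathbb Es_j^2=\nu_j$ and $\mathbb Es_js_{j'}=0$ for $j\ne j'$. Moreover, every realization satisfies*

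$$s_j\in\nu_j+2\mathbb Z,\qquad|s_j|\le\tfrac32\sqrt{B\nu_j}+3,$$

$$
\max_J\Big|\sum_{j\in J}(d_j+s_j)\Big|\ge\frac{\sqrt{B(\nu-1)}}{4\pi}\log B-3B, \tag{A.2}
$$

*where $J$ ranges over the intervals in $\{1,\dots,B\}$.*

*Proof.* For $1\le k,j\le B$, put
$$\varphi_{kj}=\frac{\pi(k-j+1/2)}B,\qquad U_{kj}=\frac1{B\sin\varphi_{kj}}.$$
A geometric sum gives $\mathrm iU_{kj}=B^{-1}\sum_{l=0}^{B-1}e^{\mathrm i(2l+1)\varphi_{kj}}$. This expresses $\mathrm iU$ as a product of two unitary Fourier matrices, so $U$ is orthogonal.

The entries of row $k$ are positive for $j\le k$ and negative for $j>k$. Let $J_k$ be the longer of these two intervals. It has at least $B/2$ elements, so

$$\Big|\sum_{j\in J_k}U_{kj}\Big|\ge\frac1\pi\sum_{l=0}^{|J_k|-1}\frac1{l+1/2}\ge\frac{\log B}\pi.$$

Set $z_j^{(k)}=\sqrt{B(\nu_j-1)}\,U_{kj}$. Because the signs agree on $J_k$,

$$Z_k:=\Big|\sum_{j\in J_k}z_j^{(k)}\Big|\ge\frac{\sqrt{B(\nu-1)}}\pi\log B.$$

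Choose $k$ uniformly, and let $\Delta_k=|\sum_{j\in J_k}d_j|$. If $|\Delta_k-Z_k|\ge Z_k/4$, set $\rho=1$. Otherwise, choose $\rho=1/2$ with probability $5/8$ and $\rho=3/2$ with probability $3/8$. In both cases,

$$\mathbb E[\rho^2\mid k]=1,\qquad|\Delta_k-\rho Z_k|\ge Z_k/4.$$

By orthogonality, the second-moment matrix of $\rho z^{(k)}$ is $\operatorname{diag}(\nu_j-1)$.

Given $k$ and $\rho$, round the coordinates independently as follows. Write $\rho z_j^{(k)}=n+2t$, with $n\in\nu_j+2\mathbb Z$ and $|t|\le1/2$. Choose $n-2$, $n$ or $n+2$ with respective probabilities

$$\tfrac12(\tfrac12-t)^2,\qquad\tfrac34-t^2,\qquad\tfrac12(\tfrac12+t)^2.$$

The rounding error has mean zero, variance one and modulus at most $3$. Finally, multiply the whole vector by an independent uniform sign, and call the result $s$. It has the required symmetry, moments and size. Also $|\sum_{j\in J_k}(d_j+s_j)|\ge|\Delta_k-\rho Z_k|-3B$, which gives (A.2). ■

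## Appendix B. Inequalities for integrals with a moving limit

The first inequality is a Fourier form of the Rademacher–Menshov argument. Its right-hand side does not depend on the limit of integration.

**Lemma 4.** *Let $r_3=r_2-r_1>0$ and let $n\ge1$ be an integer. Put $\omega_l=2\pi l/r_3$, $\varpi_0=1$, $\varpi_l=1/(\pi|l|)$ for $l\ne0$, and $L_n=\sum_{|l|\le n}\varpi_l\le2+\log n$. For all $f\in\mathbb L^2(r_1,r_2)$ and $\rho\in[r_1,r_2]$,*

$$
\left|\int_{r_1}^\rho f(\tau)\mathsf d\tau\right|^2\le2L_n\sum_{|l|\le n}\varpi_l\left|\int_{r_1}^{r_2}f(\tau)e^{-\mathrm i\omega_l\tau}\mathsf d\tau\right|^2+\frac{4r_3}{\pi^2n}\|f\|_2^2. \tag{B.1}
$$

*Proof.* Expand $1_{[r_1,\rho]}$ in the functions $e^{-\mathrm i\omega_l\tau}$. The coefficients have modulus at most $\varpi_l$. The part with $|l|>n$ therefore has squared norm at most $2r_3/(\pi^2n)$. Integrate the two parts against $f$, apply the Cauchy–Schwarz inequality to each, and use $|u+v|^2\le2|u|^2+2|v|^2$. ■

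For the second inequality we use the Carleson–Hunt theorem on the line (Carleson, 1966; Hunt, 1968; see Grafakos, 2014, Chapter 6). It provides $C_0\ge1$ such that every complex $f\in\mathbb L^2(\mathbb R)$ satisfies

$$
\|f^*\|_2\le C_0\|f\|_2,\qquad f^*(\xi):=\sup_{s_1<s_2}\left|\int_{s_1}^{s_2}f(s)e^{-2\pi\mathrm i\xi s}\mathsf ds\right|. \tag{B.2}
$$

**Lemma 5.** *For the kernel (3)–(4) and every real $x\in\mathbb L^2(\mathbb R)$,*

$$\left(\int_{\mathbb R}\sup_{h\le\rho\le4h}|\ell_\rho(\mathbf x_t)|^2\mathsf dt\right)^{1/2}\le16C_0\|x\|_2.$$

*Proof.* For $\mu>0$, let $f_\mu(s)=e^{\mathrm i\pi\mu s^2}x(s)$. The substitution $s=t-\tau$ gives the usual chirp identity

$$\int_0^\rho e^{\mathrm i\pi\mu\tau^2}x(t-\tau)\mathsf d\tau=e^{\mathrm i\pi\mu t^2}\int_{t-\rho}^tf_\mu(s)e^{-2\pi\mathrm i\mu ts}\mathsf ds.$$

The modulus is at most $f_\mu^*(\mu t)$, whose $\mathbb L^2$ norm in $t$ is at most $C_0\mu^{-1/2}\|x\|_2$.

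The series $(-1)^{\lfloor y\rfloor}=\frac4\pi\sum_{l\ge1,\ l\text{ odd}}l^{-1}\sin(\pi ly)$ converges almost everywhere and has uniformly bounded partial sums. We may therefore integrate it term by term. Taking $\mu=l/(16h)$ gives

$$\left\|\sup_{0\le\rho\le h}\Big|\int_0^\rho\sigma(\tau)x(\cdot-\tau)\mathsf d\tau\Big|\right\|_2\le\frac{16C_0\sqrt h}\pi\sum_{l\text{ odd}}l^{-3/2}\,\|x\|_2\le9C_0\sqrt h\,\|x\|_2.$$

Summing over the three pieces of (3) gives the constant $27C_0/\sqrt3<16C_0$. ■

## Appendix C. Proof of Theorem 2

We first prove a statement about polynomials on the cube, and then apply it to the increments of a KF. The coordinates of $a\in\mathbb R^h$ are indexed modulo $h$, and $(Sa)_i=a_{i-1}$. Put

$$m=\lfloor h^{1/12}\rfloor,\qquad\Lambda=\frac{\sqrt h\log h}{3000}.$$

**Proposition 2.** *The following holds for all sufficiently large $h$. Let $\mathcal I\subseteq\{1,\dots,h-1\}$ contain at least two of every four consecutive indices, and let $\epsilon_i\in\{-1,1\}$ for $i\in\mathcal I$. For each $q$ in a finite set, let $w_{q,1},\dots,w_{q,h-1}$ be real numbers with $w_{q,i}=\epsilon_i$ on $\mathcal I$. Let $f_q$ be real multilinear polynomials of degree at most $m$. Suppose that, for all $a\in\{-1,1\}^h$,*

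$$\sum_{k=0}^{h-1}\sum_qf_q(S^ka)=0, \tag{C.1}$$

*and that $f_q(a)\le0$ whenever*

$$\Big|\sum_{i\in D}w_{q,i}a_i\Big|\ge\Lambda\quad\text{for some interval }D\subseteq\{1,\dots,h-1\}. \tag{C.2}$$

*Then every $f_q$ is zero.*

*Proof.* Suppose that some $f_q$ is nonzero. Set

$$B=\lfloor h^{1/100}\rfloor,\qquad\nu=\left\lfloor\frac{h-1}{4B}\right\rfloor,\qquad\lambda=\frac{2m\log(h+1)}\nu,\qquad\theta_0=\frac1{2\lambda h}.$$

For large $h$ we have $B\ge2$, $\lambda\le1$, $\theta_0\le1$ and $\nu\ge\max\{2m,2\sqrt h\}$. The right-hand side of (A.2) is $(1+o(1))\sqrt h\log h/(800\pi)$, so it is at least $\Lambda$.

For $1\le j\le B$, let $D_j=\{4\nu(j-1)+1,\dots,4\nu j\}$ and $I_j=D_j\cap\mathcal I$. Then $|I_j|\ge2\nu$. Put $I=\bigcup_jI_j$.

A *restriction* is a vector $p\in\{-1,0,1\}^h$, and $|p|$ is the number of its nonzero entries. Given $p$, let $\omega$ be a random sign vector indexed by the complement of $I$. It agrees with $p$ where $p$ is nonzero, and its other entries are independent and uniform. Define

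$$N(p)=\sum_q\mathbb E_\omega|f_q(p_I,\omega)|,\qquad N^+(p)=\sum_q\mathbb E_\omega\max\{f_q(p_I,\omega),0\},\qquad T(p)=\sum_qf_q(p).$$

Multilinearity gives $\mathbb E_\omega f_q(p_I,\omega)=f_q(p)$. Hence

$$N=2N^+-T,\qquad T\le N^+,\qquad N(p)\ge\sum_q|f_q(p)|. \tag{C.3}$$

*Step 1: an extremal restriction.* Let $p^*$ attain

$$M:=\max_pe^{-\lambda|p|}N(p).$$

Write $\widehat f_q(W)$ for the coefficient of $\prod_{i\in W}a_i$ in $f_q$, and let $A=\max_W\sum_q|\widehat f_q(W)|>0$. There are at most $(h+1)^m$ monomials of degree at most $m$, so $N(p)\le(h+1)^mA$ for all $p$.

The coefficient $\widehat f_q(W)$ is the average of $f_q(p)\prod_{i\in W}p_i$ over the restrictions with support $W$. For a maximizing $W$, one of these restrictions has $N(p)\ge A$, by (C.3). Therefore $M\ge e^{-\lambda m}A>0$, and

$$|p^*|\le m+\frac{m\log(h+1)}\lambda=m+\frac\nu2\le\nu. \tag{C.4}$$

*Step 2: biasing the free coordinates.* Fix any restriction $p$ with $|p|\le\nu$. Let $F_j=\{i\in I_j:p_i=0\}$ and $\nu_j=|F_j|$, so that $\nu\le\nu_j\le4\nu$. For $\theta\in\mathbb R^B$, obtain $p(\theta)$ from $p$ by replacing the entry at each $i\in F_j$ with $\epsilon_i\theta_j$. Expand

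$$f_q(p(\theta)_I,\omega)=\sum_{|\alpha|\le m}c_\alpha(q,\omega)\theta^\alpha,$$

and use the norm $\|c\|=\sum_q\mathbb E_\omega|c(q,\omega)|$.

Suppose that $|\theta_j|\le\theta_0$ for all $j$. Form a random restriction $p'$ from $p$ by setting the entry at each $i\in F_j$, independently, equal to $\epsilon_i\operatorname{sign}\theta_j$ with probability $|\theta_j|$. Its mean is $p(\theta)$, and it defines the same law of $\omega$ as $p$. Multilinearity and the definition of $M$ give

$$\Big\|\sum_\alpha c_\alpha\theta^\alpha\Big\|\le\mathbb EN(p')\le Me^{\lambda|p|}\big(1+\theta_0(e^\lambda-1)\big)^h\le eMe^{\lambda|p|},$$

where we used $e^\lambda-1\le2\lambda$. By Lemma 1,

$$\|c_\alpha\|\le eMe^{\lambda|p|}\frac{(m/\theta_0)^{|\alpha|}}{\alpha!}. \tag{C.5}$$

*Step 3: the positive part is small.* Keep $p$ as in Step 2, and fix $q$ and $\omega$. Together with $p_I$, these determine all coordinates $a_i$ outside $\bigcup_jF_j$. Put $d_j=\sum_{i\in D_j\setminus F_j}w_{q,i}a_i$, and draw $s$ from Lemma 3. Since $B\nu_j\le h$, we have $|s_j|\le2\sqrt h\le\nu_j$.

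Given $s$, choose the sign vectors $(\epsilon_ia_i)_{i\in F_j}$ independently for different $j$, each uniformly among those with sum $s_j$. Then
$$\sum_{i\in D_j}w_{q,i}a_i=d_j+s_j.$$
By (A.2), every realization satisfies (C.2), and so $f_q(a)\le0$.

Regard $f_q$ as a polynomial in the free variables $\epsilon_ia_i$. Then $c_\alpha(q,\omega)$ is the sum of the coefficients of the monomials with $\alpha_j$ variables in $F_j$ for each $j$. All these monomials have the same expectation. Consequently,

$$0\ge\mathbb Ef_q(a)=\sum_\alpha c_\alpha(q,\omega)\mu_\alpha,\qquad\mu_\alpha:=\mathbb E\prod_{j=1}^B\mathsf k_{\alpha_j}^{\nu_j}(s_j).$$

We have $\mu_0=1$. By (A.1), the symmetry of $s$ gives $\mu_\alpha=0$ for odd $|\alpha|$, and its second moments give $\mu_\alpha=0$ for $|\alpha|=2$. Lemma 2 gives

$$|\mu_\alpha|\le\kappa^{|\alpha|},\qquad\kappa:=5\max\{2\sqrt h/\nu,\sqrt{m/\nu}\}.$$

The law of $s$ depends on $q$ and $\omega$, but this bound does not. Hence

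$$f_q(p_I,\omega)=c_0(q,\omega)\le\sum_{|\alpha|\ge4}|c_\alpha(q,\omega)|\kappa^{|\alpha|}.$$

Take positive parts, average over $\omega$ and sum over $q$. By (C.5) and the multinomial theorem,

$$N^+(p)\le\delta Me^{\lambda|p|},\qquad\delta:=e\sum_{l\ge4}\frac{(Bm\kappa/\theta_0)^l}{l!}. \tag{C.6}$$

Now $\kappa=O(B\sqrt{m/h})$ and $1/\theta_0=O(Bm\log h)$, with absolute constants. Since $3/100+5/24<1/4$,

$$Bm\kappa/\theta_0=O\big(B^3m^{5/2}h^{-1/2}\log h\big)=o(h^{-1/4}).$$

Thus $\delta=o(1/h)$.

*Step 4: summing over shifts.* The multilinear identity (C.1) holds on the cube, and hence on all of $\mathbb R^h$. Every shift of $p^*$ has $|p^*|\le\nu$ nonzero entries by (C.4), so (C.6) applies to it. Using (C.3), we obtain

$$N(p^*)=2N^+(p^*)+\sum_{k=1}^{h-1}T(S^kp^*)\le(h+1)\delta Me^{\lambda|p^*|}=(h+1)\delta N(p^*).$$

For large $h$ this contradicts $N(p^*)>0$. ■

*Proof of Theorem 2.* Fix a smooth nonnegative function $\chi$ supported in $[0,1]$, with integral one. Put $C_\chi=\|\chi\|_\infty+\|\chi'\|_\infty$ and $C_1=12000\sqrt3\,C_\chi$. Suppose that $b/K\ge C_1/\log h$ and that $\mathsf v$ is a KF of degree at most $m$.

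For $a\in\{-1,1\}^h$, extended periodically, define

$$x^a(t)=\sum_{i\in\mathbb Z}a_i\chi(t+i).$$

This signal is smooth and $h$-periodic, and

$$x^a(t+1)=x^{Sa}(t),\qquad|\dot x^a(t)+Kx^a(t)|\le C_\chi K. \tag{C.7}$$

Let $t_q=q/h$, and set

$$f_q(a)=\mathsf v(\mathbf x^a_{t_{q+1}})-\mathsf v(\mathbf x^a_{t_q}),\qquad0\le q<h.$$

The histories are linear in $a$. On the cube, each $f_q$ therefore agrees with a multilinear polynomial of degree at most $m$. Moreover, $\sum_qf_q(a)=\mathsf v(\mathbf x_0^{Sa})-\mathsf v(\mathbf x_0^a)$, so (C.1) holds by telescoping.

For $1\le i\le h-1$, define

$$w_{q,i}=\int_{t_q+i-1}^{t_q+i}\sigma(\tau)\chi(t_q+i-\tau)\mathsf d\tau.$$

Let $\mathcal I$ consist of those $i$ for which $\sigma$ is constant on $(i-1,i+1)$, and let $\epsilon_i$ be this constant. Then $w_{q,i}=\epsilon_i$ on $\mathcal I$ for every $q$. A jump of $\sigma$ excludes at most two indices, and four consecutive indices are affected by at most one jump. Thus $\mathcal I$ satisfies the hypothesis of Proposition 2.

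We claim that, if (C.2) holds, then $x^a$ solves (2) on $[t_q,t_{q+1}]$ for some delay. Write

$$Y(t,\rho)=\int_0^\rho\sigma(\tau)x^a(t-\tau)\mathsf d\tau,\qquad0\le\rho\le h.$$

The sum in (C.2) is a difference of two values of $Y(t_q,\cdot)$, so $|Y(t_q,\rho)|\ge\Lambda/2$ for some $\rho$. Since $|\partial_tY|\le hC_\chi$, for large $h$ we have
$$|Y(t,\rho)|\ge\Lambda/2-C_\chi\ge\Lambda/4\qquad\text{for all }t\in[t_q,t_{q+1}].$$
Periodicity and (3) give

$$\ell_{h+\rho}(\mathbf x_t^a)=\frac{Y(t,\rho)}{\sqrt{3h}},\qquad\ell_{3h+\rho}(\mathbf x_t^a)=-\frac{Y(t,\rho)}{\sqrt{3h}}.$$

Our choice of $C_1$ ensures that $b\Lambda/(4\sqrt{3h})\ge C_\chi K$. By (C.7) and the intermediate value theorem, for each $t\in[t_q,t_{q+1}]$ there is $r\in[h,4h]$ with

$$b\,\ell_r(\mathbf x_t^a)=\dot x^a(t)+Kx^a(t).$$

The set of such pairs $(t,r)$ is compact. The least admissible $r$ is therefore lower semicontinuous in $t$, and in particular measurable. This proves the claim.

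By Definition 1, (C.2) now implies $f_q(a)\le0$. Proposition 2 shows that every $f_q$ is zero.

Finally, choose $q$ such that $\chi$ is not identically zero on $[t_q,t_{q+1}]$. Choose the signs $a_i$ so that $w_{q,i}a_i=|w_{q,i}|$ for $1\le i\le h-1$. Then $\sum_iw_{q,i}a_i\ge|\mathcal I|\ge\Lambda$ for large $h$, so $x^a$ solves (2) on this interval. It equals $a_0\chi$ there and is not identically zero. Definition 1 gives $f_q(a)<0$, a contradiction. ■

## References

Ahmadi, A. A., & Jungers, R. M. (2015). Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761.

Bajodek, M., Seuret, A., & Gouaisbaut, F. (2022). On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423.

Carleson, L. (1966). On convergence and growth of partial sums of Fourier series. *Acta Mathematica*, 116, 135–157.

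Feng, Q., Nguang, S. K., & Perruquetti, W. (2019). Dissipative stabilization of linear systems with time-varying general distributed delays (complete version). arXiv:1901.01956.

Feng, Q., Seuret, A., & Nguang, S. K. (2022). Stability analysis and stabilization of continuous-time linear systems with distributed delays. arXiv:2204.08353.

Grafakos, L. (2014). *Modern Fourier Analysis* (3rd ed.). Springer.

Hunt, R. A. (1968). On the convergence of Fourier series. In *Orthogonal Expansions and their Continuous Analogues* (pp. 235–255). Southern Illinois University Press.

Kashin, B. S., & Saakyan, A. A. (1989). *Orthogonal Series*. American Mathematical Society.

Mason, P., Boscain, U., & Chitour, Y. (2006). Common polynomial Lyapunov functions for linear switched systems. *SIAM Journal on Control and Optimization*, 45, 226–245.

Mason, P., Chitour, Y., & Sigalotti, M. (2022). On universal classes of Lyapunov functions for linear switched systems. arXiv:2208.09179.

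Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Narayanan, S. (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 301–313.

Rivlin, T. J. (1990). *Chebyshev Polynomials* (2nd ed.). Wiley.

Willems, J. C. (1972). Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 321–351.
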